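# Exact criteria for flow uniqueness in inverse quasi-variational inequalities with applications to road pricing on unknown networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the inverse quasi-variational inequality of road pricing, in which the admissible flows depend on the tolls and the network is unknown. Link costs are separable and strictly increasing. We determine the constraints under which any two solutions have the same flows on the tolled links, whatever the network. For general networks, this holds if and only if the face map of the constraint is monotone on nonnegative flows. Every violation is detected by an acyclic network with two origin–destination pairs. For one-commodity networks, the exact criterion is weaker and asks that certain rectangles cannot be packed. For linearly moving boxes, the first criterion is positive semidefiniteness, while deciding the second is coNP-complete. Finally, under Lipschitz assumptions and for suitable parameters, strong monotonicity of the face map yields linear convergence of the projection algorithm.

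**KEYWORDS** Inverse quasi-variational inequality; road pricing; uniqueness; rectangle packing; projection algorithm

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 49J40; 90B20; 90C60

## 1. Introduction

Let $\mathbb R^n$ carry its usual inner product and norm. Given $F:\mathbb R^n\to\mathbb R^n$ and $\Psi:\mathbb R^n\to2^{\mathbb R^n}$, the inverse quasi-variational inequality problem (IQVIP) [1] asks for $x^*$ with
$$F(x^*)\in\Psi(x^*)\quad\text{and}\quad\langle x^*,y-F(x^*)\rangle\ge0\quad\forall\,y\in\Psi(x^*).$$
For constant $\Psi$, it models the regulation of an equilibrium that can only be observed [2,3].

Trinh and Vuong [4] proposed to let the flow constraints in road pricing depend on the tolls. An authority charges tolls $x$ on $n$ links, observes the equilibrium flows $f(x)$ on these links, and requires them to lie in a set $\Phi(x)$. With $F=-f$ and $\Psi=-\Phi$, the IQVIP becomes
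$$f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle y-f(x^*),x^*\rangle\le0\quad\forall\,y\in\Phi(x^*),\tag{1}$$
and the projection algorithm of [4,5] becomes
$$x_{k+1}=x_k+\alpha\left[f(x_k)-P_{\Phi(x_k)}\big(f(x_k)+\lambda x_k\big)\right].\tag{2}$$

The uniqueness and convergence theorems in [4–6] assume that $F$ is strongly monotone on $\mathbb R^n$ and that $\Phi$ moves slowly relative to the modulus of $F$. No network satisfies the first assumption, since raising one toll far enough would then make a flow negative. The recent work [7] needs only monotonicity, but its constraint set is fixed. Methods that learn tolls from observed equilibria, such as [8], also have a fixed target.

In this model the authority chooses $\Phi$ and does not know $f$. This suggests the following question.

*Which constraints $\Phi$ determine the flows on the tolled links, no matter which network produces $f$?*

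We call such constraints *safe*. Uniqueness over whole classes of congestion games has been studied through the network topology [9] and the cost functions [10]. We are not aware of such a study for toll-dependent constraints.

The first aim of this paper is to answer the question for general networks. Let $T(x)$ be the face of $\Phi(x)$ exposed by $x$. We show that $\Phi$ is safe if and only if $T$ is monotone on nonnegative flows (Theorem 3.2). Sufficiency is elementary. Necessity follows from an exact realization theorem: any finite set of observations with distinct flows that some network produces is also produced by an acyclic network with two origin–destination (O–D) pairs (Theorem 3.1). The inequalities in that theorem are of Afriat's type [11]. Using a second commodity to force equal flows on separate links is an idea of Itai [12]. For a related synthesis result in circuit theory, see [13].

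The second aim is to answer the question for networks with one commodity, which include spatial price markets. Such networks obey restrictions beyond monotonicity, for example the no-gain property [14] and the ripple theorem [15]. We find all the restrictions that they impose on two observations. These form a packing condition for $n$ rectangles (Theorem 3.3), obtained through the correspondence between currents and rectangles of Brooks, Smith, Stone and Tutte [16]. Monotonicity is only the area test for this packing. Consequently more constraints are safe, but recognizing them is coNP-complete already for linearly moving boxes (Theorem 4.2).

Section 2 fixes the model. Section 3 contains the two criteria and a convergence theorem for (2). Section 4 applies them to the two models of [4].

## 2. Preliminaries

A *network* consists of the following data.

- A finite directed graph, possibly with parallel links, in which links $1,\dots,n$ are tolled.
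- Finitely many commodities, each given by a vector $b^k$ of net supplies at the nodes. A link flow $v$ is *feasible* if $v=\sum_kv^k$ with $v^k\ge0$ and $\operatorname{div}v^k=b^k$. We assume that a feasible flow exists.
- Link costs $t_e:[0,\infty)\to\mathbb R$ that are continuous, strictly increasing and unbounded above.

An *O–D pair* is a commodity with one supply node and one demand node. A *one-commodity network* has a single vector $b$. This covers every network whose trips share a destination.

For $x\in\mathbb R^n$, put $x_e=0$ on untolled links. The equilibrium $v(x)$ is the unique feasible minimizer of the Beckmann function [17]
$$\sum_e\Big(\int_0^{v_e}t_e(s)\,ds+x_ev_e\Big),\tag{3}$$
and the *response* of the network is $f(x)=(v_1(x),\dots,v_n(x))$.

We use two standard forms of the optimality conditions [17,18]. On an acyclic network with O–D pairs, a flow minimizes (3) if and only if it uses only cheapest routes. On a one-commodity network, a feasible $v$ minimizes (3) if and only if there are node potentials $\pi$ such that, for each link $e=(p,q)$,
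$$\pi(p)-\pi(q)\le t_e(v_e)+x_e,\quad\text{with equality if }v_e>0.\tag{4}$$

Fix an increasing homeomorphism $\tau$ of $[0,\infty)$. A network has *shape $\tau$* if every cost has the form $a+a'\tau$ with $a,a'>0$. The choice $\tau(s)=s$ gives affine costs, and $\tau(s)=s^4$ gives the Bureau of Public Roads costs used in [4].

**Lemma 2.1:** *Let $\varphi(x)$ be the minimum of (3). If $f(x)\ne f(x')$, then*
$$\varphi(x')<\varphi(x)+\langle f(x),x'-x\rangle\quad\text{and}\quad\langle f(x)-f(x'),x-x'\rangle<0.$$

**Proof:** The flow $v(x)$ is feasible but not optimal for the toll $x'$, which gives the first inequality. Exchanging $x$ and $x'$ and adding gives the second. ■

For an arbitrary $\Phi:\mathbb R^n\to2^{\mathbb R^n}$, define its *face map* $T$ and the set $\Gamma$ by
$$T(x)=\{y\in\Phi(x):\langle y'-y,x\rangle\le0\ \ \forall\,y'\in\Phi(x)\},\qquad\Gamma=\{(x,y):y\in T(x),\ y\ge0\}.$$
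Then $x$ solves (1) if and only if $(x,f(x))\in\Gamma$.

**Definition 2.1:** The constraint $\Phi$ is *safe* for a class of networks if, on each network of the class, any two solutions $x,x'$ of (1) satisfy $f(x)=f(x')$.

Safety does not assert that a solution exists. It gives uniqueness of the toll as well whenever the sets $T(x)$ are pairwise disjoint.

## 3. Uniqueness and linear convergence analysis

### 3.1. General networks

**Theorem 3.1:** *Let $x^1,\dots,x^J\in\mathbb R^n$, and let $y^1,\dots,y^J\in\mathbb R^n_+$ be pairwise distinct. The following are equivalent.*

*(a) Some network satisfies $f(x^l)=y^l$ for all $l$.*

*(b) There are numbers $\varphi_l$ with $\varphi_l<\varphi_m+\langle y^m,x^l-x^m\rangle$ for all $l\ne m$.*

*(c) Some acyclic network of shape $\tau$ with two O–D pairs satisfies $f(x^l)=y^l$ for all $l$.*

**Proof:** Clearly (c) implies (a), and (a) implies (b) by Lemma 2.1. Assume (b).

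*Step 1: gates.* Fix $R>1+\max_{i,l}|x_i^l|$. Give the tolled link $i$ the cost $R+\varepsilon\tau$, and put it in parallel with an untolled link of cost $1+\tau/\varepsilon$. Call this pair *gate $i$*. Set
$$\xi_i^l=R+\varepsilon\tau(y_i^l)+x_i^l>1,\qquad\eta_i^l=y_i^l+\tau^{-1}\big(\varepsilon(\xi_i^l-1)\big)>0.$$
Suppose that the flow $\eta_i^l$ crosses gate $i$ under the toll $x^l$, with $y_i^l$ on the tolled link. Then both links cost $\xi_i^l$.

As $\varepsilon\to0$, we have $\eta^l\to y^l$ and $\xi^l-\xi^m\to x^l-x^m$. We can therefore fix $\varepsilon>0$ such that
$$\varphi_l<\varphi_m+\langle\eta^m,\xi^l-\xi^m\rangle\quad\forall\,l\ne m.\tag{5}$$
From now on, treat gate $i$ as one link of constant cost $\xi_i^l$. It suffices to build the rest of the network so that, for each $l$, an equilibrium has gate flows $\eta^l$. Splitting these flows as above then preserves all route costs and gives $f(x^l)=y^l$.

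*Step 2: the graph.* For each $l$, choose an $n$-simplex $\Sigma_l$ with positive rational vertices and with $\eta^l$ in its interior. Take the simplices so small that (5) persists when $\eta^m$ is replaced by any vertex of $\Sigma_m$.

Write the vertices of $\Sigma_l$ as $\delta N^j$, $j\in C_l$. Here $\delta>0$ is common to all vertices, $N^j\in\mathbb N^n$, and the index sets $C_l$ are disjoint. Let $C=\bigcup_lC_l$, choose an integer $N>\max_j\sum_{i=1}^nN_i^j$, and put $N_0^j=N-\sum_{i=1}^nN_i^j$.

For each $j\in C$, build a separate *corridor* from $o_2$ to $d_2$. It consists of an entry link followed by $N$ *segments* $(j,k)$, each of which is followed by a connecting link.

Add a ramp from $o_1$ to the tail of every segment. Add a ramp from the head of segment $(j,k)$ to a node $g_{i(j,k)}$, where $k\mapsto i(j,k)$ takes each value $i\in\{0,\dots,n\}$ exactly $N_i^j$ times. Here $g_0=d_1$, and gate $i$ joins $g_i$ to $d_1$ for $i\ge1$. Put $\xi_0^l=0$.

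This graph is acyclic. The pair $(o_1,d_1)$ has demand $N\delta$, and the pair $(o_2,d_2)$ has demand $(|C|-1)\delta$. Let $D$ be the total demand.

*Step 3: the costs.* The costs depend on a large number $M$ and on a parameter $\zeta=(\zeta^1,\dots,\zeta^J)\in\Sigma:=\prod_l\Sigma_l$. Write
$$\zeta^l=\sum_{j\in C_l}\bar\theta_jN^j,\qquad\bar\theta_j\ge0,\quad\sum_{j\in C_l}\bar\theta_j=\delta.$$
The numbers $\bar\theta_j$ depend continuously on $\zeta$. By the choice of the simplices, there is $\varepsilon_1>0$ with
$$\langle N^j,\xi^l-\xi^m\rangle+\frac{\varphi_m-\varphi_l}{\delta}>\varepsilon_1\tau(\delta)\quad\forall\,l\ne m,\ j\in C_m.\tag{6}$$
The entry link of corridor $j\in C_m$ has cost $a_j+\varepsilon_1\tau$, where
$$a_j=R_1+\langle N^j,\xi^m\rangle-\frac{\varphi_m}{\delta}-\varepsilon_1\tau(\delta-\bar\theta_j)$$
and $R_1$ is so large that $a_j>0$ for all $j$ and $\zeta$. Every segment has cost $M(1+\tau(D)+\tau)$. All ramps and connecting links have cost $(1+\tau)/M$.

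*Step 4: the limit $M\to\infty$.* Fix $l$. The routes of the second pair are exactly the corridors. A route of the first pair with one segment costs at most $M(1+2\tau(D))+O(1)$. One with several segments costs at least $M(2+2\tau(D))$. For large $M$, the latter routes are therefore unused.

Let $P_{jk}$ be the flow of the first pair through segment $(j,k)$, and let $Q_j$ be the flow of the second pair through corridor $j$. These variables range over a product $\mathcal P$ of two simplices, on which the loads $P_{jk}+Q_j$ have mean $\delta$. Put $\Theta(s)=\int_0^s\tau$. Up to a constant, the Beckmann function on $\mathcal P$ is
$$M\sum_{j,k}\Theta(P_{jk}+Q_j)+W_\zeta(P,Q)+O(1/M),\tag{7}$$
where the error term is uniform and
$$W_\zeta(P,Q)=\sum_j\big(a_jQ_j+\varepsilon_1\Theta(Q_j)\big)+\sum_{j,k}P_{jk}\,\xi^l_{i(j,k)}.$$

By strict convexity, the first sum in (7) is minimal exactly when every load equals $\delta$. This defines the set $\mathcal P_0$ on which
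$$P_{jk}=\theta_j,\qquad Q_j=\delta-\theta_j,\qquad\theta\ge0,\quad\sum_j\theta_j=\delta.$$
On $\mathcal P_0$, the function $W_\zeta$ is strictly convex in $\theta$. For $j\in C_m$,
$$\frac{\partial W_\zeta}{\partial\theta_j}=-R_1+\frac{\varphi_m}{\delta}+\langle N^j,\xi^l-\xi^m\rangle+\varepsilon_1\big[\tau(\delta-\bar\theta_j)-\tau(\delta-\theta_j)\big].$$
Take $\theta_j=\bar\theta_j$ for $j\in C_l$ and $\theta_j=0$ otherwise. At this point the derivative equals $-R_1+\varphi_l/\delta$ for $j\in C_l$, and by (6) it is larger for all other $j$. So this point is the unique minimizer of $W_\zeta$ on $\mathcal P_0$. Its gate flows are $\sum_j\theta_jN^j=\zeta^l$.

Now let $M_r\to\infty$ and $\zeta_r\to\zeta$. Compare the value of (7) at the corresponding equilibria with its value at any point of $\mathcal P_0$. This shows that every cluster point of the equilibria lies in $\mathcal P_0$ and minimizes $W_\zeta$ there. Since $\Sigma$ and $\mathcal P$ are compact, the equilibrium gate flows $F_M^l(\zeta)$ converge to $\zeta^l$ uniformly on $\Sigma$.

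*Step 5: exactness.* For fixed large $M$, the Beckmann function is strictly convex on $\mathcal P$, because each variable is the flow on a ramp or an entry link. It is also jointly continuous in $(P,Q,\zeta)$. Hence $F_M=(F_M^1,\dots,F_M^J)$ is continuous.

The point $\eta=(\eta^1,\dots,\eta^J)$ is interior to $\Sigma$. For large $M$, the map $\zeta\mapsto\eta+\zeta-F_M(\zeta)$ therefore sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, at which $F_M(\zeta)=\eta$. Step 1 now gives (c). ■

**Theorem 3.2:** *For any $\Phi:\mathbb R^n\to2^{\mathbb R^n}$, the following are equivalent.*

*(a) $\Phi$ is safe for all networks.*

*(b) $\Phi$ is safe for acyclic networks of shape $\tau$ with two O–D pairs.*

*(c) $\langle y-y',x-x'\rangle\ge0$ for all $(x,y),(x',y')\in\Gamma$.*

**Proof:** Lemma 2.1 shows that (c) implies (a), and (a) clearly implies (b). Suppose that (c) fails at $(x,y)$ and $(x',y')$. Then $y\ne y'$, and we can choose $\varphi_1,\varphi_2$ with
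$$\langle y,x-x'\rangle<\varphi_1-\varphi_2<\langle y',x-x'\rangle.$$
Theorem 3.1 gives a network as in (b) with $f(x)=y$ and $f(x')=y'$. Both tolls solve (1), so (b) fails. ■

### 3.2. One-commodity networks

Let $w\in\mathbb R^n$ be a change of tolls and $z\in\mathbb R^n$ a change of flows. Put
$$S=\{i:w_iz_i<0\},\qquad K=\{i:z_i\ne0,\ w_iz_i\ge0\}.$$
Thus $S$ contains the links whose flow moves against their own toll, and $K$ contains the other links whose flow changes. We view link $i$ as a rectangle of width $|w_i|$ and height $|z_i|$.

**Definition 3.1:** The pair $(w,z)$ is *packable* if there are nonempty bounded intervals $I_i$, $i\in S\cup K$, open on the left and closed on the right, such that
$$|I_i|<|w_i|\ \ (i\in S),\qquad|I_i|>|w_i|\ \ (i\in K),$$
and
$$\rho(s):=\sum_{i\in S}|z_i|\,\mathbf 1_{I_i}(s)-\sum_{i\in K}|z_i|\,\mathbf 1_{I_i}(s)\ge0\quad\forall\,s\in\mathbb R.\tag{8}$$
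It is *loosely packable* if, in addition, all $z_i\ne0$ and the intervals can be chosen with $\rho>0$ on the convex hull of their union.

In words, the rectangles of $S$ are slid along a line and their heights are added. The rectangles of $K$ must fit under the resulting profile.

Both properties are unchanged when $(w,z)$ is multiplied by a nonzero number. If $(w,z)$ is packable and $z\ne0$, then $S\ne\emptyset$, and integrating (8) gives
$$\langle w,z\rangle<0.\tag{9}$$
So the inequality of Lemma 2.1 compares only the total areas.

**Theorem 3.3:** *Let $x,x'\in\mathbb R^n$ and $y,y'\in\mathbb R^n_+$. There is a one-commodity network with $f(x)=y$ and $f(x')=y'$ if and only if $(w,z)=(x-x',y-y')$ is packable. The network can then be chosen acyclic and of shape $\tau$. If $(w,z)$ is loosely packable, it can also be chosen with a single O–D pair.*

**Proof:** *Necessity.* Let $v,v'$ be the two equilibria and $\pi,\pi'$ their potentials. Put $\psi=\pi-\pi'$. Extend $w$ and $z$ to all links by $w_e=x_e-x_e'$ and $z_e=v_e-v_e'$.

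If $e=(p,q)$ and $z_e>0$, then $v_e>0$, so (4) gives
$$\psi(p)-\psi(q)\ge t_e(v_e)-t_e(v_e')+w_e>w_e.$$
Symmetrically, $z_e<0$ implies $\psi(p)-\psi(q)<w_e$.

Reverse the links with $z_e<0$ and delete those with $z_e=0$. Then $|z|$ is a circulation, and along each remaining link $\psi$ drops by more than $w_e\operatorname{sgn}z_e$. Regarding $\psi$ as a height, we obtain three facts.

- Every link outside $S$ descends.
- A link $i\in K$ descends by more than $|w_i|$.
- A link $i\in S$ rises, if at all, by less than $|w_i|$.

For $i\in K$, and for each rising $i\in S$, let $I_i$ be the half-open interval between the heights of its ends. For the other $i\in S$, take any interval shorter than $|w_i|$.

For each $s$, the circulation carries equal amounts into and out of the node set $\{\psi\ge s\}$. The inflow is at most the first sum in (8), and the outflow is at least the second. Hence (8) holds.

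*Sufficiency.* Slightly enlarge the intervals of $S$ and shrink those of $K$, so that all endpoints become distinct. This preserves packability and loose packability. We construct an acyclic graph, heights $\psi$, and an extension of $z$ to all links, such that $\operatorname{div}z=0$ and
$$\operatorname{sgn}\big(\psi(p)-\psi(q)-w_e\big)=\operatorname{sgn}z_e\quad\text{for every link }e=(p,q).\tag{10}$$

For $i\in S\cup K$, create two nodes whose heights are the endpoints of $I_i$, and join them by the tolled link $i$. Direct the link so that the signed flow $z_i$ moves upward if $i\in S$ and downward if $i\in K$. The bounds on $|I_i|$ give (10). If $z_i=0$, let link $i$ join two further nodes with $\psi(p)-\psi(q)=w_i$; these nodes receive no other links. The tolled links are disjoint, so we can number the nodes in such a way that each tolled link goes from a smaller to a larger number.

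Let $s<s'$ be consecutive interval endpoints with $\rho(s')>0$. Join their nodes by an untolled *ladder link* $e$, directed according to the numbering. Put $z_e=\pm\rho(s')$, with the sign that moves flow downward. Then (10) holds for $e$. The net flow $z$ across each gap between consecutive endpoints is zero, and each endpoint carries exactly one node. Hence $\operatorname{div}z=0$.

Set $v_i'=y_i'$ on the tolled links and choose $v_e'>|z_e|$ on the others. Put $v=v'+z$ and $b=\operatorname{div}v'$, so that both flows are feasible. Let $\pi'(p)$ be $-R$ times the number of $p$, and let $\pi=\pi'+\psi$. For $e=(p,q)$ we require
$$t_e(v_e)=\pi(p)-\pi(q)-x_e,\qquad t_e(v_e')=\pi'(p)-\pi'(q)-x_e'.\tag{11}$$
The difference of the right-hand sides is independent of $R$, and by (10) it has the sign of $v_e-v_e'$. So (11) is satisfied by some $t_e=a_e+a_e'\tau$ with $a_e'>0$ independent of $R$. For large $R$ we also have $a_e>0$. By (4), $v$ and $v'$ are the equilibria for $x$ and $x'$.

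*A single O–D pair.* If the packing is loose, the ladder links form an undirected path through all $2n$ nodes. Before choosing $v'$, add a first node $o$ and a last node $d$. Give both the mean height of the old nodes. Add links $(o,p)$ and $(p,d)$ for every old node $p$. On each new link $e=(p,q)$, put $z_e=\varepsilon(\psi(p)-\psi(q))$ with $\varepsilon>0$.

Then (10) holds on the new links, and $\operatorname{div}z=0$ at $o$ and $d$. The imbalances at the old nodes are $O(\varepsilon)$ and sum to zero. They can be removed by changing $z$ by $O(\varepsilon)$ on the ladder links, which preserves (10) for small $\varepsilon$.

Finally, choose $v_e'>|z_e|$ on the new links so that $\operatorname{div}v'=0$ at every old node. Then $b$ is the O–D pair $(o,d)$, and the costs are defined by (11) as before. ■

Applying Theorem 3.3 to two points of $\Gamma$ gives the second criterion.

**Corollary 3.1:** *A mapping $\Phi:\mathbb R^n\to2^{\mathbb R^n}$ is safe for one-commodity networks if and only if there are no $(x,y),(x',y')\in\Gamma$ such that $y\ne y'$ and $(x-x',y-y')$ is packable.*

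**Remark 3.1:** For a single O–D pair, Theorem 3.3 leaves only boundary cases undecided. Indeed, suppose that $(w,z)$ is packable and all $z_i\ne0$. After any increase of the heights $|z_i|$, $i\in S$, we have $\rho>0$ on the union of the intervals. Translating the components of this union until they abut gives a loose packing.

### 3.3. Linear convergence of the projection algorithm

The strong form of the condition in Theorem 3.2(c) also gives existence of a solution and convergence of (2). The proof reads (2) as an inexact proximal step for $T-f$, in the spirit of [19].

**Theorem 3.4:** *Let $\Phi$ have nonempty closed convex values. Suppose that, for some $\kappa\ge0$ and $\mu>0$,*
$$\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le\kappa\|x-x'\|\quad\forall\,x,x',z,\tag{12}$$
$$\langle y-y',x-x'\rangle\ge\mu\|x-x'\|^2\quad\forall\,y\in T(x),\ y'\in T(x').\tag{13}$$
*Let the response $f$ be $L$-Lipschitz with $L>0$. Then (1) has a unique solution $x^*$. If $\lambda\ge2(L+\kappa)^2/\mu$ and $0<\alpha\le1/\lambda$, the iterates of (2) satisfy*
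$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\alpha\lambda\mu}{\lambda+2\mu}\Big)\|x_k-x^*\|^2.$$

**Proof:** Fix such a $\lambda$. For $x\in\mathbb R^n$, put
$$y=P_{\Phi(x)}(f(x)+\lambda x),\qquad r=r(x)=f(x)-y,\qquad u=x+r/\lambda.$$
The mapping $r$ is continuous, and its zeros are the solutions of (1).

The vector $\lambda u=f(x)+\lambda x-y$ is normal to $\Phi(x)$ at $y$. Hence $P_{\Phi(x)}(y+su)=y$ for all $s>0$. By (12), the point $y_s=P_{\Phi(u)}(y+su)$ satisfies $\|y_s-y\|\le\kappa\|r\|/\lambda$. Moreover, $u+(y-y_s)/s$ is normal to $\Phi(u)$ at $y_s$. A cluster point $y'$ of $y_s$ as $s\to\infty$ therefore belongs to $T(u)$, and
$$y'-f(u)=-r+e,\qquad\|e\|\le(L+\kappa)\|r\|/\lambda.$$

Let $\bar y\in T(\bar x)$ and $c=\bar y-f(\bar x)$. By (13) and Lemma 2.1, the mapping $T-f$ is $\mu$-strongly monotone, so
$$\langle-r+e-c,u-\bar x\rangle\ge\mu\|u-\bar x\|^2.$$
Young's inequality and the choice of $\lambda$ give
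$$\|e\|\,\|u-\bar x\|\le\frac{\|r\|^2}{4\lambda}+\frac\mu2\|u-\bar x\|^2.$$
Since $r=\lambda(u-x)$, we obtain
$$\langle r,x-\bar x\rangle\le-\frac{3\lambda}4\|u-x\|^2-\frac\mu2\|u-\bar x\|^2+\|c\|\,\|u-\bar x\|.\tag{14}$$

First take $\bar x=0$ and any $\bar y\in T(0)=\Phi(0)$. Then (14) gives $\langle r(x),x\rangle<0$ for all large $\|x\|$. By Brouwer's theorem, $r$ has a zero $x^*$. It is unique because $T-f$ is strongly monotone.

Next take $\bar x=x^*$ and $\bar y=f(x^*)$, so that $c=0$. Using (14) and $\alpha\lambda\le1$, we get
$$\begin{aligned}\|x+\alpha r-x^*\|^2&\le\|x-x^*\|^2-\alpha\Big(\frac\lambda2\|u-x\|^2+\mu\|u-x^*\|^2\Big)\\&\le\Big(1-\frac{\alpha\lambda\mu}{\lambda+2\mu}\Big)\|x-x^*\|^2,\end{aligned}$$
where the last step minimizes the bracket over $u$. ■

**Remark 3.2:** No upper bound on $\kappa$ is needed. The Lipschitz assumption holds whenever the costs of the tolled links have slope at least $1/L$. In that case, adding the optimality inequalities for (3) at $x$ and $x'$ gives
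$$\|f(x)-f(x')\|^2\le L\langle f(x)-f(x'),x'-x\rangle.$$
We do not claim that the parameter range in Theorem 3.4 is optimal.

## 4. Applications

### 4.1. Traffic assignment problems

Consider the linearly moving boxes
$$\Phi_A(x)=Ax+[G,H],\qquad A\in\mathbb R^{n\times n},\quad G\le H,\quad H>0,$$
where inequalities are componentwise. The bridge example of [4] is the case $A=\mathrm{Id}$. An off-diagonal entry of $A$ lets the bounds on one link react to the toll on another.

We have $y\in T(x)$ if and only if $y-Ax$ lies in $[G,H]$, with $i$th entry $H_i$ when $x_i>0$ and $G_i$ when $x_i<0$. So the difference $(w,z)$ of any two points of $\Gamma$ satisfies
$$z=Aw+\Delta,\qquad\Delta_iw_i\ge0\quad\forall\,i.\tag{15}$$
Conversely, $(x,Ax+H)\in\Gamma$ for all sufficiently small $x>0$. Hence, for every $w$, some positive multiple of $(w,Aw)$ is such a difference.

**Theorem 4.1:** *The constraint $\Phi_A$ is safe for all networks if and only if $A+A^T$ is positive semidefinite. Otherwise, for every $J$, there is an acyclic network of shape $\tau$ with two O–D pairs on which (1) has $J$ solutions with distinct flows.*

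**Proof:** If $A+A^T$ is positive semidefinite, (15) gives $\langle w,z\rangle\ge0$, and Theorem 3.2 applies.

Otherwise, take $w$ with $\langle w,Aw\rangle<0$. Choose distinct small positive tolls $x^l=x^0+s_lw$, and put $y^l=Ax^l+H$. The function
$$g(s)=s\langle Ax^0+H,w\rangle+\tfrac12s^2\langle w,Aw\rangle$$
is strictly concave, and $g'(s_l)=\langle y^l,w\rangle$. So the $y^l$ are distinct, and $\varphi_l=g(s_l)$ satisfies Theorem 3.1(b). ■

If $A+A^T$ is positive definite, Theorem 3.4 applies to every Lipschitz response, with $\kappa=\|A\|$ and with $\mu$ the least eigenvalue of $(A+A^T)/2$. In particular, the constraint in the bridge example of [4] is safe and has $\kappa=\mu=1$.

**Example 4.1:** Let $A=\begin{pmatrix}1&0\\ \beta&\nu\end{pmatrix}$ with $\nu>0$. By Theorem 4.1, $\Phi_A$ is safe for all networks exactly when $|\beta|\le2\sqrt\nu$. We show that it is safe for one-commodity networks exactly when $|\beta|\le1+\nu$. The geometric mean is thus replaced by the arithmetic mean.

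Suppose that a pair as in (15) is packable and $z\ne0$. Since $w_1z_1\ge0$, we have $S=\{2\}$, and therefore
$$0<|z_2|\le|\beta||w_1|-\nu|w_2|.$$
Hence $|z_1|\ge|w_1|>0$, so $1\in K$. The packing forces $|w_2|>|w_1|$ and $|z_2|\ge|z_1|$. Together these give $|\beta|>1+\nu$.

Conversely, let $|\beta|>1+\nu$ and $w=(1,-r\operatorname{sgn}\beta)$. Then $(w,Aw)$ is packable for $r$ slightly larger than $1$.

In higher dimensions, no efficient test of this kind exists unless P = NP.

**Theorem 4.2:** *Given rational $A$, $G$ and $H$, deciding whether $\Phi_A$ is safe for one-commodity networks is coNP-complete. Deciding safety for networks with a single O–D pair is coNP-hard. Both hardness statements hold for the fixed box $[G,H]=[1,2]^n$.*

**Proof:** We first show that failure of the condition in Corollary 3.1 is in NP. A certificate lists the signs of $x_i,x_i',w_i,z_i$ for all $i$, and the order of the interval endpoints. Given these, membership in $\Gamma$ and packability form a system of strict and non-strict linear inequalities in $x,x',y,y'$ and the endpoints. Its solvability can be checked in polynomial time.

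For hardness we use 3-PARTITION, which is NP-complete [20]. An instance consists of positive integers $c_1,\dots,c_{3m}$ with sum $mB$ and $B/4<c_i<B/2$. The question is whether they can be split into $m$ groups of sum $B$.

Index the tolled links by $0,\dots,3m$, and put
$$\bar w=(m,1,\dots,1),\qquad\bar z=(-B,c_1,\dots,c_{3m}),\qquad W=\|\bar w\|^2,$$
$$\delta=\frac1{m+B+2},\qquad\sigma=\frac{\delta}{3+(m+1)B},\qquad\varepsilon=\frac{\sigma^2}W.$$
Note that $\langle\bar w,\bar z\rangle=0$. Define
$$A=\mathrm{Id}-\frac{1+\varepsilon}W\,\bar w\bar w^T+\frac1W\big(\bar z\bar w^T-\bar w\bar z^T\big).$$
This matrix is computable in polynomial time. For $u\perp\bar w$ and $\theta\in\mathbb R$, it satisfies
$$A\bar w=\bar z-\varepsilon\bar w,\qquad Au=u-\frac{\langle\bar z,u\rangle}W\bar w,\qquad\langle\theta\bar w+u,A(\theta\bar w+u)\rangle=\|u\|^2-\sigma^2\theta^2.\tag{16}$$

*A partition makes $\Phi_A$ unsafe for a single O–D pair.* Obtain $w$ from $\bar w$ by slightly increasing its entry with index $0$, and let $z=Aw$. By (16) and continuity, $z_0<-B$ and $0<z_i<c_i$ for $i\ge1$.

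Choose $r>1$ with $mr<w_0$. Put $I_0=(0,mr]$, and put $I_i=((k-1)r,kr]$ for $i$ in the $k$th group. This is a loose packing. Theorem 3.3 gives a network with a single O–D pair and two solutions with different flows.

*If $\Phi_A$ is unsafe for one-commodity networks, a partition exists.* By Corollary 3.1, some pair as in (15) is packable with $z\ne0$. Write $w=\theta\bar w+u$ with $u\perp\bar w$. By (9) and (16),
$$\|u\|^2+\sum_i\Delta_iw_i<\sigma^2\theta^2.$$
Thus $\theta\ne0$, and after scaling we may take $\theta=1$. Then $\|u\|<\sigma\le1/2$. It follows that $w_i\ge1/2$ and $0\le\Delta_i\le2\sigma^2\le\sigma$ for all $i$.

Also $\varepsilon\bar w_i\le\sigma$ and $\|Au\|\le(1+(m+1)B)\sigma$. Since $z-\bar z=-\varepsilon\bar w+Au+\Delta$, we conclude that
$$|w_i-\bar w_i|\le\delta,\qquad|z_i-\bar z_i|\le\delta\quad\forall\,i.$$
In particular, $S=\{0\}$ and $K=\{1,\dots,3m\}$. By (8), each $I_i$ lies in $I_0$. Moreover, $|I_0|<m+\delta$ and $|I_i|>1-\delta$ for $i\ge1$.

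Let $s_0$ be the left endpoint of $I_0$, and put $s_k=s_0+k(1-\delta)$. Each $I_i$ with $i\ge1$ contains some $s_k$ with $k\ge1$. Necessarily $k\le m$, because $(m+2)\delta<1$. Assign $i$ to one such $k$.

If $Z_k$ is the sum of the $c_i$ assigned to $k$, then $\rho(s_k)\ge0$ gives $(1-\delta)Z_k\le B+\delta$. Since $(B+2)\delta<1$ and $Z_k$ is an integer, $Z_k\le B$. The $Z_k$ sum to $mB$, so each equals $B$.

The two implications prove both hardness statements. ■

### 4.2. Network equilibrium control problems

The bipartite market of [2,4] is a one-commodity network with $b=0$. To see this, add one node $o$ and use three kinds of links.

- A link from $o$ to each supply market, whose cost is the purchase price plus the base tax.
- The shipment links, with their transportation costs.
- A link from each demand market to $o$, whose cost is the base tax minus the sale price.

The links at $o$ are tolled, so $f$ lists the productions and consumptions. For the affine data used in [4], all these costs are strictly increasing and unbounded.

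Adding a constant to every supply tax and subtracting it from every demand tax leaves $f$ unchanged. Hence $-f$ is not strongly monotone on any open set, and assumption (A1) of [4] cannot hold in this model. Our criteria do not need it.

The constraint in the market experiment of [4] has the form $\Phi(x)=\prod_i[G_i,H_i+x_i]$ with $G\le H$. Where it is nonempty, its face map is the product of the monotone maps
$$T_i(x_i)=\begin{cases}\{G_i\},&x_i<0,\\ [G_i,H_i],&x_i=0,\\ \{H_i+x_i\},&x_i>0.\end{cases}$$
By Theorem 3.2, all solutions therefore give the same productions and consumptions.

The same conclusion holds for every constraint that passes the packing test of Corollary 3.1, even if its face map is not monotone. For markets we claim only that this test is sufficient, since the networks built in Theorem 3.3 need not be bipartite markets.

## 5. Conclusion

For separable, strictly increasing link costs, we have characterized the toll-dependent constraints that determine the flows on the tolled links of an unknown network. With two or more O–D pairs, the criterion is monotonicity of the face map on nonnegative flows. With one commodity, it is the absence of a rectangle packing. This admits more constraints, but is coNP-complete to verify for linearly moving boxes.

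Two questions remain open here. The first is to describe three or more observations of a one-commodity network. The second is to decide when the projection algorithm converges for constraints that are safe only in the one-commodity case.
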